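# Delimiting the rationality of syntactic merging operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chacón and Pino Pérez studied operators that merge forward chaining programs into a set of literals. Their best operator satisfies four of their nine postulates FP0–FP8, and they proposed looking for operators that satisfy more. We show that, for arbitrary programs on at least three atoms, there are exactly six maximal satisfiable sets of postulates, and that their four form one of them. Over large vocabularies, even adding unsupported literals does not help: an operator that preserves consistency and keeps the consequences of jointly consistent inputs violates each of the five missing postulates.

We then consider classes of programs closed under unions and changes of facts, in which consistent programs have classical models, and we require the output to be consistent with the constraint. On such a class, the nine postulates are satisfiable if and only if all programs share, up to equivalence, one set of rules that has one-literal bodies and satisfies a condition we call tightness. A polynomial majority operator then satisfies them. If FP5 and FP6 are read modulo the constraint, the restriction on bodies disappears. For rules with positive bodies, tightness is the anti-exchange property of convex geometries.

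## 1 Introduction

A merging operator builds one coherent view from several sources that may disagree. The usual standard for such operators is the list of nine postulates of Konieczny and Pino Pérez [10]. Since merging is expensive in propositional logic, it is natural to try weaker logics.

Chacón and Pino Pérez [3] do this for programs under forward chaining, using the revision operators of [1]. Their operators return sets of literals, and they translate the postulates into a list FP0–FP8. The operator based on rank revision is polynomial and satisfies FP0, FP1, FP2 and FP4. The operators based on hull revision also lose FP4. The authors regard the lost postulates as the price of tractability, and suggest that aggregating the facts, for instance by majority, might recover some of them.

The closest later work concerns fragments of classical logic. Creignou, Papini, Rümmele and Woltran [4] adapt distance-based operators to the Horn and Krom fragments, at the cost of some postulates. Haret, Rümmele and Woltran [9] construct Horn operators satisfying all of them. In both works consequence is classical and the output may contain rules. Neither is true in [3], so these results do not decide the question raised there.

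We first consider arbitrary programs. Theorem 1 lists all satisfiable sets of postulates. No postulate can be added to the four obtained in [3], whatever the running time, and every satisfiable set is satisfied in polynomial time. Theorem 2 shows that, over a large vocabulary, the five failures persist when the operator may complete its answer with arbitrary assumptions.

We next ask which restrictions on the programs make all nine postulates satisfiable. Theorem 3 gives a necessary and sufficient condition, for classes of programs and operators as described in the abstract. Theorem 4 shows that a suitable majority operator succeeds whenever this condition holds. Within that setting, the suggestion of [3] therefore works wherever anything does.

The constructions use some known ideas. The first applies the GMax aggregation of [10] to a distance designed to keep the result expressible, a strategy also followed in [9]. The second relies on the consistency of majority voting under binary clauses [5, 8, 11], and breaks ties by a count akin to Dietrich's reversal score [6].

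Section 2 fixes the notation. Section 3 treats arbitrary programs, Section 4 restricted classes, and Section 5 the majority operator. Section 6 states what remains open.

## 2 Preliminaries

Let $V$ be a set of $n$ atoms and $\mathit{Lit}$ the set of literals. The opposite of a literal $l$ is $\bar l$. A *rule* has the form $l_1,\dots,l_r\to l$ with $r\ge1$, and is *unary* if $r=1$. A *program* is a union $R\cup L$ of a set of rules and a set of literals, its *facts*.

Let $C(P)$ be the least set containing the facts of $P$ and closed under its rules, except that $C(P)=\mathit{Lit}$ if that set contains opposite literals. In this case $P$ is *inconsistent*. We write $P\vdash Q$ for $C(Q)\subseteq C(P)$. Rules are never used by contraposition.

An *assignment* is a set containing exactly one literal on each atom. A *model* of $P$ is an assignment that contains its facts and is closed under its rules. A consistent program need not have a model, as $\{a\to\neg a;\ \neg a\to a\}$ shows.

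A *profile* $\Phi$ is a finite nonempty multiset of nonempty programs, called *sources*. Multiset union is written $\sqcup$. An *operator* maps $\Phi$ and a program $P$, the *constraint*, to a set of literals $\Delta_P(\Phi)$. We identify inconsistent outputs with $\mathit{Lit}$. The postulates of [3] are the following.

- **(FP0)** $\Delta_P(\Phi)\vdash P$.
- **(FP1)** If $P$ is consistent, so is $\Delta_P(\Phi)$.
- **(FP2)** If $P\cup\bigcup\Phi$ is consistent, then $\Delta_P(\Phi)=C(P\cup\bigcup\Phi)$.
- **(FP3)** $\Delta_P(P_1,\dots,P_k)$ depends only on $C(P),C(P_1),\dots,C(P_k)$.
- **(FP4)** Let $P_1,P_2$ be consistent, with $P_1\vdash P$ and $P_2\vdash P$. Then $\Delta_P(P_1,P_2)\cup P_1$ is consistent if and only if $\Delta_P(P_1,P_2)\cup P_2$ is.
- **(FP5)** $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)\vdash\Delta_P(\Phi_1\sqcup\Phi_2)$.
- **(FP6)** The converse of FP5 holds if $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)$ is consistent.
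- **(FP7)** $\Delta_P(\Phi)\cup Q\vdash\Delta_{P\cup Q}(\Phi)$.
- **(FP8)** The converse of FP7 holds if $\Delta_P(\Phi)\cup Q$ is consistent.

## 3 Merging arbitrary programs

In the next theorem we name postulates by their numbers.

**Theorem 1.** *Let $n\ge3$. A set of postulates is satisfied by some operator if and only if it is contained in a row of the following table.*

| Postulates | A polynomial operator satisfying them |
|---|---|
| 0, 1, 2, 4 | $C(P\cup\bigcup\Phi)$ if consistent, otherwise $C(P)$ |
| 0, 2, 4, 6, 8 | $C(P\cup\bigcup\Phi)$ |
| 0, 1, 3, 4, 5, 6, 8 | $C(P)$ |
| 0, 3, 4, 5, 6, 7, 8 | $\mathit{Lit}$ |
| 1, 3, 4, 5, 6, 7 | $\varnothing$ |
| 1, 3, 5, 6, 7, 8 | $V$ |

**Proof.** The listed instances of FP0–FP3 are immediate. Under the hypotheses of FP4, each of the first five outputs is either $\mathit{Lit}$ or consistent with both sources. An output independent of $\Phi$ satisfies FP5 and FP6, and a constant output satisfies FP7. Monotonicity of $C$ gives FP6 in row 2 and FP8 in rows 2 and 3. FP8 is vacuous in row 4, and holds in row 6 because $V$ is a maximal consistent set.

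We now show that seven sets are unsatisfiable. The first three examples come from [3], where they are applied to particular operators.

**{2, 3}.** Under the constraint $\{a\}$, the sources $\{a\to b\}$ and $\{a\to c\}$ give different outputs, although both have closure $\varnothing$.

**{2, 5}.** Under $\{a\}$, the sources $\{a\to b\}$ and $\{b\to c\}$ give $\{a,b\}$ and $\{a\}$ separately, but $\{a,b,c\}$ together.

**{2, 7}.** The source $\{a\to b\}$ gives $\{c\}$ under $\{c\}$, but $\{a,b,c\}$ under $\{c\}\cup\{a\}$.

**{1, 2, 6}.** Take $P=\{a\}$, $P_1=\{a\to b\}$, $P_2=\{b\to c\}$ and $P_3=\{b\to\neg c\}$. Then $\Delta_P(P_1,P_2)=\{a,b,c\}$ and $\Delta_P(P_3)=\{a\}$, so $c\in\Delta_P(P_1,P_2,P_3)$. By symmetry this output also contains $\neg c$.

**{1, 2, 8}.** The source $\{a\to c;\ b\to\neg c\}$ gives $\{a,c\}$ under $\{a\}$ and $\{b,\neg c\}$ under $\{b\}$. By FP8, its output under $\{a,b\}$ contains $c$ and $\neg c$.

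**{0, 1, 7}.** Let $P=\{a\to\neg a;\ \neg a\to a\}$. By FP1, $\Delta_P(\Phi)\cup Q$ is consistent for $Q=\{a\}$ or for $Q=\{\neg a\}$. By FP0, $\Delta_{P\cup Q}(\Phi)=\mathit{Lit}$. This contradicts FP7.

**{1, 4, 7, 8}.** Let $\Phi$ consist of $\{a\to a\}$ and $\{a\to\neg a;\ \neg a\to a;\ b\to\neg b;\ \neg b\to b\}$. By FP1, $L=\Delta_\varnothing(\Phi)$ is consistent with the first source. By FP4 it is consistent with the second, so it mentions neither $a$ nor $b$. Now use FP7 and FP8. Adding $a\to b$ to the constraint, and then $a$, gives $L\cup\{a\}$. Adding both at once gives $L\cup\{a,b\}$, a contradiction.

Finally, consider a set containing none of these seven. If it contains 2, it lies in row 1 or row 2. If it omits 2 and also 7 or 1, it lies in row 3 or row 4. Otherwise it omits 2, 0 and one of 8 and 4, so it lies in row 5 or row 6. ∎

The examples involving FP2 use the fact that the output contains nothing beyond the derived literals. They no longer work if the operator may make assumptions. For instance, it might answer $\{a,\neg b\}$ for the source $\{b\to c\}$, as the closed world assumption suggests. Larger outputs are less often compatible, which makes FP5–FP8 vacuous more often. So let us keep only half of FP2.

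- **(FP2⁺)** If $P\cup\bigcup\Phi$ is consistent, then $\Delta_P(\Phi)\supseteq C(P\cup\bigcup\Phi)$.

The added literals may depend on the input in any way.

**Theorem 2.** *Let $n\ge2\cdot10^7$. An operator satisfying FP1 and FP2⁺ violates each of FP3, FP5, FP6, FP7 and FP8. For FP3, FP7 and FP8, it is enough that $n\ge53$.*

**Proof.** We need a program against which every assumption can be refuted. Take atoms $z_i$ for $i\in\mathbb Z_{13}$. Give the literal $z_i$ the *trigger* $i+\{1,2,5\}$, and give $\neg z_i$ the trigger $i+\{1,3,8\}$. Neither contains $i$. The differences within $\{1,2,5\}$ and $\{1,3,8\}$ cover each nonzero residue exactly once. Hence any two of the 26 triggers share at most one index.

A *body for* a literal $\lambda$ consists of one literal on each of the three atoms indexed by its trigger. Let $G^+$ consist of all rules $B\to\lambda$ with $B$ a body for $\lambda$. Define $G^-$ in the same way, after exchanging the triggers of $z_i$ and $\neg z_i$ for every $i$. For either program $G$, and every body $B$ for $\lambda$ in it,
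$$C(G\cup B)=B\cup\{\lambda\}.\tag{1}$$
Indeed, every other trigger has two indices outside the trigger of $\lambda$, so one of its atoms remains unassigned.

**(FP3)** Under $\{a\}$, the sources $\{a\to b\}$ and $\{a\to\neg b\}$ would have the same output. It would contain $b$ and $\neg b$, against FP1.

**(FP7)** Extend $\Delta_\varnothing(G^+)$ to an assignment $w$. Let $\lambda$ be the literal on $z_0$ outside $w$, and let $B\subseteq w$ be a body for it. FP7 gives $\Delta_B(G^+)\subseteq w$. But $\lambda\in\Delta_B(G^+)$ by (1) and FP2⁺.

**(FP8)** Take four copies of $G^+$ on disjoint atoms, and let $a_1,\dots,a_4$ be their copies of $z_0$. Let $H$ be their union together with $a_1,a_2\to c$ and $a_3,a_4\to\neg c$, where $c$ is new. Put $P=\{a_1,a_2\}$ and $Q=\{a_3,a_4\}$. Then $c\in\Delta_P(H)$ and $\neg c\in\Delta_Q(H)$.

If $\Delta_P(H)\cup Q$ and $\Delta_Q(H)\cup P$ were both consistent, FP8 would make $\Delta_{P\cup Q}(H)$ inconsistent. By symmetry we may therefore assume $\neg a_3\in\Delta_P(H)$. Choose a body $B$ for $a_3$ consistent with $\Delta_P(H)$. By FP8, $\neg a_3\in\Delta_{P\cup B}(H)$. However, $C(H\cup P\cup B)=P\cup B\cup\{c,a_3\}$, so this output also contains $a_3$, against FP1.

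**(FP5 and FP6)** Assume that one of these holds, and write $\Delta$ for $\Delta_\varnothing$. Let $m=1.5\cdot10^6$, and choose disjoint sets $V_0,\dots,V_{12}$ of $m$ atoms each.

A *frame* is a consistent set of literals that mentions every atom of $V$ except exactly one in each $V_i$, called its $i$-th *hole*. There are $m^{13}2^{n-13}$ frames. For a frame $u$ and a sign $s$, let $H_u^s$ be $u\cup G^s$, with each $z_i$ in $G^s$ renamed to the $i$-th hole. Write $\lambda_u$ for the renamed literal $\lambda$. Since $C(H_u^s)=u$, the set $\Delta(H_u^s)$ is consistent and contains $u$.

*Claim. Under FP6, at least one of $\Delta(H_u^+)$ and $\Delta(H_u^-)$ mentions a hole.*

Otherwise both equal $u$. Let $A$ be $u$ together with a body for $z_0$ in $G^+$, renamed as above, and let $h$ be the hole in $V_0$. By (1), the consistent set $\Delta(A,H_u^+)$ contains $u\cup\{h\}$. It is thus consistent with $\Delta(H_u^-)$, and FP6 gives $h\in\Delta(A,H_u^+,H_u^-)$. Exchanging the signs puts $\neg h$ in the same set. This contradicts FP1 and proves the claim.

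Now label each frame $u$ by a triple $(s,\lambda,w)$, where $w$ is an assignment containing $\Delta(H_u^s)$ and $\overline{\lambda_u}\in w$. Under FP6, use the claim to arrange that $\overline{\lambda_u}\in\Delta(H_u^s)$. There are $52\cdot2^n$ labels, so one label $(s,\lambda,w)$ is shared by at least
$$\frac{m^{13}}{52\cdot2^{13}}>3m^{12}$$
frames. These frames are subsets of $w$, so they are determined by their holes.

Let $T$ be the trigger of $\lambda$ in $G^s$. More than $3m^2$ of these frames have the same holes at the ten indices outside $T$. Fix one of them, $u$. At most $3m^2$ of them share a hole with $u$ at an index in $T$. Hence another one, $u'$, has different holes at all three indices in $T$.

Each of $u$ and $u'$ fills exactly these three holes of the other. Moreover $\lambda_u=\lambda_{u'}$, since the index of $\lambda$ is outside $T$. As in (1),
$$C(H_u^s\cup H_{u'}^s)=u\cup u'\cup\{\lambda_u\}.$$
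This set is consistent, so $\lambda_u\in\Delta(H_u^s,H_{u'}^s)$.

On the other hand, $\Delta(H_u^s)\cup\Delta(H_{u'}^s)\subseteq w$. Under FP5 we get $\lambda_u\in w$, which is false. Under FP6 we get $\overline{\lambda_u}\in\Delta(H_u^s,H_{u'}^s)$, against FP1. ∎

## 4 Merging programs with shared rules

We now restrict the inputs. A *domain* is a nonempty class of programs closed under unions and under replacing the facts of a program by any set of facts. An operator on a domain takes its sources and constraints there, and the postulates range over the domain.

A domain is *classical* if each of its consistent programs has a model. This always holds when rule bodies contain only positive literals, because a consistent closure can then be completed with negative literals.

An operator is *sound* if $\Delta_P(\Phi)\cup P$ is consistent whenever $P$ is. In classical logic this follows from the first two postulates. The operators of [3] are sound, since for consistent $P$ they return intersections of consistent sets closed under $P$.

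We also consider a second translation of two postulates. Let **FP5′** and **FP6′** be FP5 and FP6 with $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)$ replaced by $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)\cup P$. Classically this changes nothing, as the outputs entail the constraint.

**Definition.** A *state* of a rule set $R$ is a consistent set of literals closed under $R$. Two rule sets are *equivalent* if they have the same states. Distinct models $u,v$ of $R$ are *adjacent* if no other model contains $u\cap v$. The set $R$ is *tight* if, whenever $u$ and $v$ are adjacent, no state lies strictly between $u\cap v$ and $u$.

**Theorem 3.** *Let $\mathcal D$ be a classical domain.*

*(a) A sound operator on $\mathcal D$ satisfying FP0–FP4, FP5′, FP6′, FP7 and FP8 exists if and only if all rule sets in $\mathcal D$ are equivalent to one tight rule set.*

*(b) A sound operator on $\mathcal D$ satisfying FP0–FP8 exists if and only if all rule sets in $\mathcal D$ are equivalent to one tight set of unary rules.*

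*In both cases, the operator can be chosen to run in time polynomial in $n$ and the size of the input.*

**Proof.** We begin with the consequences common to (a) and (b).

**The rules are shared.** If $P$ is consistent, soundness and FP8 with $Q=P$ show that $\Delta_P(\Phi)$ contains $C(P)$ and is a state of the rules of $P$. Let $R,R'$ be rule sets in $\mathcal D$, and let $x\neq\varnothing$ be a state of $R$. Since $C(R)=C(R')=\varnothing$, FP2 and FP3 give
$$x=\Delta_R(R\cup x)=\Delta_{R'}(R\cup x).$$
So $x$ is a state of $R'$. By symmetry, $R$ and $R'$ are equivalent.

From now on we fix $R$ and represent each consistent program by its closure, which is a state. We write $\mu$ for the constraint, $x\vee y$ for $C(R\cup x\cup y)$, and $[x]$ for the set of models of $R$ containing $x$. As the domain is classical, $x\vee y$ is consistent exactly when $[x]\cap[y]\ne\varnothing$.

**Necessity in (a).** Let $u,v$ be adjacent, let $\mu=u\cap v$, and let $x$ be a state with $\mu\subsetneq x\subseteq u$. Every state $y\supsetneq\mu$ has either $[y]=\{u\}$ or $[y]=\{v\}$. It is therefore consistent with exactly one of $x$ and $v$. By FP4, $\Delta_\mu(x,v)=\mu$. In particular, $\Delta_\mu(u,v)=\mu$.

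By FP2, $\Delta_\mu(u)=u$ and $\Delta_\mu(x)=x$. Applying FP5′ and FP6′ to two splittings of one profile gives
$$u=\Delta_\mu(x,v)\vee\Delta_\mu(u)=\Delta_\mu(x,u,v)=\Delta_\mu(u,v)\vee\Delta_\mu(x)=x.$$
Thus $R$ is tight.

**Reduction of (b) to (a).** Let $x,y$ be nonempty states whose union has no opposite literals. FP2, FP5 and FP6 give $\Delta_\varnothing(x,y)=x\cup y$, so this union is a state. Consequently, a consistent set is a state exactly when it contains $C(R\cup\{l\})$ for each of its literals $l$. Hence $R$ is equivalent to the unary rules $l\to l'$ with $l'\in C(R\cup\{l\})$.

For unary rules, every union of states without opposite literals is a state. So FP5 and FP6 coincide with their primed versions whenever the outputs are states containing $\mu$. For inconsistent constraints, both versions follow from FP0. It remains to prove sufficiency in (a).

**The operator.** Order the atoms and view models as binary strings. Let $\kappa(u,v)$ be the integer whose $j$-th digit in base 4 is $0,1,2$ or $3$, according as $(u_j,v_j)$ is $(0,0),(1,1),(0,1)$ or $(1,0)$. Put $\delta(u,u)=0$ and, for $u\ne v$,
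$$\delta(u,v)=\min\{\kappa(u,v),\kappa(v,u)\}.$$
A positive value of $\delta$ determines the unordered pair. If $z$ is a third model containing $u\cap v$, then
$$\delta(u,z)<\delta(u,v)\quad\text{and}\quad\delta(v,z)<\delta(u,v),\tag{2}$$
because replacing $u$ or $v$ by $z$ changes some digits from 2 or 3 to 0 or 1, and leaves the others alone.

For an inconsistent constraint, output $\mathit{Lit}$. Replace each inconsistent source by the state $\varnothing$. Given $\mu$ and $\Phi=(x_1,\dots,x_k)$, put $d(x_i,w)=\min_{v\in[x_i]}\delta(v,w)$. Let $O_\mu(\Phi)$ be the set of $w\in[\mu]$ for which the vector of these distances, sorted decreasingly, is lexicographically least. Equivalently, $w$ minimizes $\sum_iN^{d(x_i,w)}$ for any $N>k$. Define
$$\Delta_\mu(\Phi)=\begin{cases}\mu\vee x_1\vee\dots\vee x_k&\text{if this is consistent,}\\ \bigcap O_\mu(\Phi)&\text{otherwise.}\end{cases}$$
In the second case we say that there is a *conflict*.

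**Lemma 1.** *We always have $[\Delta_\mu(\Phi)]=O_\mu(\Phi)$. If there is a conflict, every state $y\supseteq\Delta_\mu(\Phi)$ satisfies $y=\bigcap[y]$.*

*Proof.* Without conflict, the optimal models are the common models. In a conflict, all optimal models have the same largest distance $\theta>0$. They therefore belong to the unique pair $\{u,v\}$ with $\delta(u,v)=\theta$. If only one is optimal, both statements are clear.

Suppose both are optimal. Their sorted vectors coincide, so every positive entry encodes a pair containing both $u$ and $v$. Hence every $[x_i]$ contains $u$ or $v$. A third model containing $u\cap v$ would lie in $[\mu]$ and, by (2), would have all its distances below $\theta$. Thus $u$ and $v$ are adjacent. By tightness, the only states containing $u\cap v$ are $u\cap v$, $u$ and $v$. ∎

Soundness and **(FP0)–(FP3)** follow from the definition.

**(FP4)** Let $\mu\subseteq x_1,x_2$, and suppose some $w\in[x_1]$ is optimal. Take $v\in[x_2]$ nearest to $w$. Then $v\in[\mu]$, $d(x_2,v)=0$ and $d(x_1,v)\le d(x_2,w)$. So $v$ is optimal too, and Lemma 1 gives the postulate.

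**(FP5′ and FP6′)** Put $y=\Delta_\mu(\Phi_1)\vee\Delta_\mu(\Phi_2)$. We may assume that $y$ is consistent. Then $[y]=O_\mu(\Phi_1)\cap O_\mu(\Phi_2)$ is nonempty. Since the minimized sums add, $[y]=O_\mu(\Phi_1\sqcup\Phi_2)$. If neither part has a conflict, the output for $\Phi_1\sqcup\Phi_2$ is $y$ by definition. Otherwise it is $\bigcap[y]$, which is $y$ by Lemma 1.

**(FP7 and FP8)** Let $\nu=C(Q)$ and $y=\Delta_\mu(\Phi)\vee\nu$. Again we may assume that $y$ is consistent. Then $[y]=O_\mu(\Phi)\cap[\nu]=O_{\mu\vee\nu}(\Phi)$. The same two cases give $\Delta_{\mu\vee\nu}(\Phi)=y$.

**Running time.** Forward chaining decides whether a set of literals extends to a model. We use this to test, for $1\le\theta<4^n$, whether some $w\in[\mu]$ has all its distances below $\theta$. Identify a binary prefix with the corresponding set of literals.

Consider the first digit at which $\kappa(w,v)$ or $\kappa(v,w)$ falls below $\theta$. This gives a list of at most $6n$ pairs of prefixes $(\alpha,\beta)$ such that $d(x,w)<\theta$ exactly when

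- $w\supseteq x$, or
- for some listed pair, $w\supseteq\alpha$ and $x\vee\beta$ is consistent.

Split the assignments atom by atom, continuing while the current prefix is a proper prefix of a listed $\alpha$. This partitions them by $O(n^2)$ prefixes $\gamma$. Each $\gamma$ determines which sources satisfy the second alternative. For each $\gamma$, check whether $\gamma$, $\mu$ and all the other sources are jointly consistent. This performs the test.

In a conflict, binary search now finds the least possible largest distance. Its digits spell out the only two candidates for optimality. The same search, with a candidate as constraint and a single source, computes each of their distances. We compare the vectors of the candidates that contain $\mu$. ∎

For positive bodies, tightness forbids two atoms from becoming interderivable.

**Corollary 1.** *A rule set $R$ with positive bodies is tight if and only if there are no set of atoms $A$ and distinct atoms $p,q\notin C(R\cup A)$ such that*
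$$C(R\cup A\cup\{p\})=C(R\cup A\cup\{q\})\ne\mathit{Lit}.$$

**Proof.** Represent models by their sets of true atoms. These sets are closed under intersection. So adjacent models are exactly the pairs $A\subsetneq B$ with no model strictly between them.

If $B\setminus A$ is a single atom, the pair meets the tightness condition. If it contains distinct atoms $p,q$, adding $\neg p$ to the common literals gives a state violating that condition. In that case $A,p,q$ also satisfy the displayed equation, both closures being $C(R\cup B)$.

Conversely, suppose the equation holds. Let $B$ be the set of atoms in the common closure. Take a maximal model properly contained in $B$ that contains the atoms of $C(R\cup A)$. It is adjacent to $B$ and contains neither $p$ nor $q$, so $R$ is not tight. ∎

When the heads are positive too, this is the anti-exchange property that defines convex geometries [7]. Deciding whether a set of implications defines a convex geometry is coNP-complete [2, Theorem 4]. Hence it is coNP-complete to decide, given $R$ with positive bodies, whether the programs $R\cup L$ admit an operator as in Theorem 3(a).

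**Example 1.** The rule $a,b\to c$ meets the condition of Theorem 3(a), but not that of 3(b). The rules $\{a\to b;\ b\to a\}$ meet neither. Adding their two contrapositives leaves the models unchanged, but makes both conditions hold. The existence of a rational operator is thus not determined by the classical meaning of the rules.

## 5 A majority operator

The operator above depends on an arbitrary order of the atoms. In the case of Theorem 3(b), a vote can be used instead.

Let $\mathcal D$ be a classical domain whose rule sets are all equivalent to a tight set $R$ of unary rules. We treat inconsistent inputs as before. Write $l\Rightarrow l'$ if every model of $R$ containing $l$ contains $l'$. A literal is *valid* if it belongs to every model. For a state $x$, put $x^*=\bigcap[x]$.

Given $\mu$ and $\Phi=(x_1,\dots,x_k)$, define the *score*
$$S(l)=\sum_{i:\ l\in x_i^*}\bigl(1,\ |\{l'\in x_i^*:l'\Rightarrow l\}|\bigr)\in\mathbb Z^2.$$
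Scores are compared lexicographically, so the first coordinate counts votes and the second breaks ties. Let $U=\mu^*\cup\bigcup_i x_i^*$, and call $l$ *contested* if $l,\bar l\in U$. Put
$$Y=\mu^*\cup\{l:S(l)>S(\bar l),\ \bar l\notin\mu^*\},$$
$$M=\mu\cup\bigcup_ix_i\cup\{l':l\Rightarrow l'\text{ for some contested }l\},$$
$$\Delta^{maj}_\mu(\Phi)=Y\cap M.$$
The set $Y$ is the result of the vote. Intersecting with $M$ removes classical consequences that FP2 forbids us to output.

**Theorem 4.** *On such a domain, $\Delta^{maj}$ is polynomial and sound, and satisfies FP0–FP8. Its output contains every literal that is consistent with the constraint and is derived by more than half of the consistent sources.*

**Proof.** The relation $\Rightarrow$ and the sets $x^*$ are computed by consistency tests, so the operator is polynomial. The last assertion follows from the definition. For the postulates we need three lemmas.

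**Lemma 2.** *(i) For a state $x$, we have $l\in x^*$ exactly when $l$ is valid or $l_0\Rightarrow l$ for some $l_0\in x$.*

*(ii) If $l_0\Rightarrow l\Rightarrow l_0$ and neither $l_0$ nor $\bar l_0$ is valid, then $l\in C(R\cup\{l_0\})$.*

*Proof.* (i) If $l\in x^*$, then $R\cup x\cup\{\bar l\}$ is inconsistent. As the rules are unary, either $\bar l$ is inconsistent with $R$, or it derives the opposite of some $l_0\in x$. The converse is clear.

(ii) Take models $u\ni l_0$ and $v\not\ni l_0$ at minimum Hamming distance. They are adjacent. By tightness, the state $(u\cap v)\cup C(R\cup\{l_0\})$ equals $u$. Since $l\in u\setminus v$, the conclusion follows. ∎

If $l\Rightarrow l'$, then $S(l)\le S(l')$. The inequality is strict when $S(l)\ne(0,0)$ and $l'\not\Rightarrow l$. Since $l\Rightarrow l'$ also gives $\bar l'\Rightarrow\bar l$, the set $Y$ is closed under $\Rightarrow$. It has no opposite literals and contains every uncontested literal of $U$. Both $Y$ and $M$ are subsets of $U$ closed under $R$. Thus $X=Y\cap M$ is a state containing $\mu$.

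**Lemma 3.** $X^*=Y$.

*Proof.* Lemma 2(i) gives $X^*\subseteq Y$. Conversely, let $l\in Y\setminus M$ be a literal that is not valid. Then $l_0\Rightarrow l$ for some $l_0\in\mu\cup\bigcup_ix_i$. Since $l\notin M$, the literal $l_0$ is uncontested. Hence $l_0\in X$ and $l\in X^*$. ∎

**Lemma 4.** *If $z$ is a state and $X\cup z$ is consistent, then $z^*\cap M\subseteq X\cup z$.*

*Proof.* Some model contains $X\cup z$, and hence $Y\cup z^*$. Suppose $l\in z^*\cap M$ lies outside $X\cup z$. Then neither $l$ nor $\bar l$ is in $Y$. As $l\in U\setminus\mu^*$, we get $S(l)=S(\bar l)\ne(0,0)$.

The literal $l$ is not valid, so Lemma 2(i) gives $l_0\in z$ with $l_0\Rightarrow l$. Since $l\notin z$, Lemma 2(ii) gives $l\not\Rightarrow l_0$. Therefore
$$S(\bar l_0)>S(\bar l)=S(l)\ge S(l_0).$$
Also $l_0\notin\mu^*$, because $l\notin\mu^*$. So $\bar l_0\in Y$ while $l_0\in z$, a contradiction. ∎

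Soundness, **(FP0)**, **(FP1)** and **(FP3)** are now clear.

**(FP2)** If the inputs are jointly consistent, no literal is contested. Then $Y=U$ and $X=\mu\cup\bigcup_ix_i$.

**(FP4)** Let $\mu\subseteq x_1,x_2$ and $D=\{l\in x_1^*:\bar l\in x_2^*\}$. The set $\mu^*$ mentions no atom of $D$, and $Y\subseteq x_1^*\cup x_2^*$. By Lemma 3, $X\cup x_1$ is consistent exactly when $S(l)\ge S(\bar l)$ for all $l\in D$. Likewise, $X\cup x_2$ is consistent exactly when $S(l)\le S(\bar l)$ for all $l\in D$.

For $l\in D$, contraposition gives
$$S(l)=(1,|\{l'\in D:l'\Rightarrow l\}|),\qquad S(\bar l)=(1,|\{l'\in D:l\Rightarrow l'\}|).$$
These have the same sum over $D$, since both count the implications within $D$. So each of the two conditions holds exactly when $S(l)=S(\bar l)$ throughout $D$.

**(FP5 and FP6)** Use subscripts for $\Phi_1$ and $\Phi_2$, and no subscript for their union. We may assume that $X_1\cup X_2$ is consistent. Then $Y_1\cup Y_2$ has no opposite literals. Since scores add, $Y=Y_1\cup Y_2$.

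A literal contested in the union but in neither part would put opposite literals in $Y_1\cup Y_2$. Hence $M=M_1\cup M_2$. By Lemmas 3 and 4, both $Y_1\cap M_2$ and $Y_2\cap M_1$ lie in $X_1\cup X_2$. Thus $X=X_1\cup X_2$.

**(FP7 and FP8)** Let $\nu=C(Q)$. We may assume that $X\cup\nu$ is consistent, so $Y\cup\nu^*$ has no opposite literals. By Lemma 2(i), $(\mu\cup\nu)^*=\mu^*\cup\nu^*$. Adding $\nu$ to the constraint therefore changes $Y$ to $Y\cup\nu^*$. No new literal becomes contested, because uncontested literals of $U$ lie in $Y$. So $M$ changes to $M\cup\nu$. By Lemma 4, the new output is $(Y\cup\nu^*)\cap(M\cup\nu)=X\cup\nu$. ∎

**Example 2.** Let $R=\{a\to b;\ b\to c\}$, with no facts in the constraint. One source reports $a$ and another reports $\neg c$. Every literal receives one vote. The second coordinates of the scores of $a,b,c$ are $1,2,3$, and those of their opposites are $3,2,1$. The output is $\{\neg a,c\}$: each source keeps its weakest claim and gives up its strongest.

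## 6 Concluding remarks

For arbitrary programs, the five postulates missed in [3] cannot be recovered while keeping the other four, whatever computing time is allowed. Over large vocabularies they cannot be recovered by making assumptions either. For sound operators on classical domains, all nine are attainable exactly when the programs share tight unary rules up to equivalence, and majority then attains them.

Two questions remain. We have not tried to optimize the number of atoms in Theorem 2, and the true threshold for FP5 and FP6 may be much smaller. We also have no characterization for domains that are not classical.

Tightness alone is not sufficient there. Over two atoms, the rules $\{c\to b;\ \neg c\to b\}$ are tight and unary. Their states are $\varnothing$, $\{b\}$, $x=\{\neg b\}$, $u=\{b,c\}$ and $v=\{b,\neg c\}$. For a sound operator satisfying the postulates, FP4 leaves only $\varnothing$ or $v$ for $\Delta_\varnothing(x,u)$. Hence $\Delta_\varnothing(x,u,v)=v$. By symmetry this output also equals $u$, which is impossible.
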